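# A bias term suffices for gradient descent to inherit the robustness of the kernel separator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Telgarsky (2020) analyze two-layer ReLU networks on data that a pointwise bounded element of the neural tangent feature space separates with margin $\gamma$. Such a separator is Lipschitz, so it withstands input perturbations of size $\gamma$. We ask whether the classifier found by ordinary training does too. Its norm certifies only a radius of order $\gamma^2$, because the feature map is only $1/2$-Hölder. The answer depends on whether the hidden units have biases. With biases, the maximum margin classifier is robust at radius $\Omega(\gamma/\ln^{7/4}(1/\gamma))$ on every dataset in every dimension, and on some datasets its radius is $O(\gamma/\sqrt{\ln(1/\gamma)})$. Without biases, the worst-case radius is $\Theta(\gamma^2)$. These results carry over to finite networks trained by gradient descent, and $\widetilde O(1/(\gamma^2\epsilon))$ samples give robust test error $\epsilon$.

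## 1 Introduction

Wide networks trained by gradient descent behave like linear models in the features of the neural tangent kernel (NTK) (Jacot et al., 2018). For classification, Ji and Telgarsky (2020) showed that a single margin $\gamma$ controls the width, the number of steps and the number of samples. Their margin has an unusual feature: the separator $\bar v$ is bounded *pointwise*, and not only in Hilbert norm. They use this bound to control individual hidden units.

The pointwise bound also makes the predictor defined by $\bar v$ $1$-Lipschitz, so no perturbation smaller than $\gamma$ changes its label on a data point. Gradient descent, however, is drawn to the separator of least Hilbert norm, and a ball in that norm contains functions with arbitrarily large Lipschitz constants. This raises a question.

> Does gradient descent inherit the robustness of the separator whose existence is assumed?

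**Our contributions.** Up to logarithmic factors, the answer is yes for networks with biases and no for networks without them.

- **Section 2** contains the main result. With biases, every point on which the maximum margin NTK classifier is confident lies at distance $\Omega(\gamma/\ln^{7/4}(1/\gamma))$ from its decision boundary (Theorem 2.2). The bound does not depend on the dimension, the sample size or the arrangement of the data.
- **Section 3** transfers this to finite networks trained with the logistic loss, at width polynomial in $d$, $1/\gamma$ and $\ln(n/\delta)$ (Theorem 3.1). It also gives a weaker guarantee for all iterates of the infinite-width model (Proposition 3.2).
- **Section 4** bounds the robust test error by $\widetilde O(1/(\gamma^2n))$, without adversarial training (Theorem 4.1).
- **Section 5** shows that a factor $\sqrt{\ln(1/\gamma)}$ must be lost (Proposition 5.1). It also shows that without biases the radius can be $O(\gamma^2)$, even on four linearly separable points (Proposition 5.2).
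- **Section 6** lists what remains open.

### 1.1 Related work

The margin assumption is due to Nitanda et al. (2019) for smooth activations and to Ji and Telgarsky (2020) for the ReLU. Later work reduced the width by changing the initialization (Munteanu et al., 2022) and proved standard risk bounds of order nearly $1/(\gamma^2n)$ (Lei et al., 2026). These results concern unperturbed inputs.

The closest robustness result is that of Bietti and Mairal (2019), who show that the NTK feature map is $1/2$-Hölder and not Lipschitz. A margin in feature space then gives a radius of order $\gamma^2$ (see also Xu et al., 2009). We know of no better general guarantee. Hein and Andriushchenko (2017) and Chen et al. (2021) give certificates that are computed from a trained kernel machine. Bombari et al. (2023) and Hou (2026) study robustness of NTK models fitted by regression. Vardi et al. (2022) and Frei et al. (2023) show that margin maximization can be far less robust than the best network; our benchmark is the separator $\bar v$. Yadav et al. (2026) observe experimentally that kernel machines can be robust without adversarial training.

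Our proof borrows from elliptic equations. The NTK has the same singularity as the Laplace kernel, namely that of $-\|x-x'\|$ (Chen and Xu, 2021). In odd dimensions, the distance is a multiple of the fundamental solution of a polyharmonic operator. Mayboroda and Maz'ya (2014) bound derivatives of solutions of polyharmonic Dirichlet problems in arbitrary domains, by showing that the energy stays positive under a singular weight. We take this idea from them. We prove the positivity we need by a short dimension-free identity, and combine it with the one-sided constraints of classification and the pointwise bound on $\bar v$.

### 1.2 Notation

The inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge2$, and the training set is $\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$. Perturbed inputs also lie on $\mathbb S$. The letters $c,C$ denote positive absolute constants that may change from line to line.

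Biases are implemented by the unit vector $\tilde x:=(x,1)/\sqrt2$. The network is
$$f(x;W):=\frac1{\sqrt m}\sum_{l=1}^m a_l\max\{0,\langle w_l,\tilde x\rangle\},$$
with independent $w_{l,0}\sim\mathcal N(0,I)$ and fixed independent uniform signs $a_l$. This is the model of Ji and Telgarsky applied to $\tilde x$. The *bias-free* model uses $\tilde x:=x$ instead.

Let $\mathcal H$ be the space of vector fields that are square integrable for $z\sim\mathcal N(0,I)$. Define
$$\phi_x(z):=\tilde x\,\mathbf 1[\langle z,\tilde x\rangle>0],\qquad G_v(x):=\langle v,\phi_x\rangle_{\mathcal H}.$$
The NTK is
$$K(x,x'):=\langle\phi_x,\phi_{x'}\rangle_{\mathcal H}=\psi(\langle\tilde x,\tilde x'\rangle),\qquad \psi(t):=\frac t4+\frac{t\arcsin t}{2\pi}.$$
With biases, $K(x,x')=\kappa(\langle x,x'\rangle)$ where $\kappa(t):=\psi((1+t)/2)$.

Products of kernels are pointwise, and $M\preceq M'$ means that $M'-M$ is positive semidefinite (PSD). We often use that products of PSD kernels are PSD.

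## 2 The maximum margin classifier

We start from the assumption of Ji and Telgarsky.

**Assumption 2.1.** There are $\gamma>0$ and $\bar v\in\mathcal H$ such that $\|\bar v(z)\|\le1$ for all $z$, and $y_iG_{\bar v}(x_i)\ge\gamma$ for all $i$.

Necessarily $\gamma\le1/2$. If $\theta$ is the angle between $\tilde x$ and $\tilde x'$, then
$$|G_{\bar v}(x)-G_{\bar v}(x')|\le\mathbb E\|\phi_x(z)-\phi_{x'}(z)\|\le\tfrac12\|\tilde x-\tilde x'\|+\theta/\pi\le\|x-x'\|.\tag{1}$$
Hence the least distance $\Delta$ between inputs with opposite labels is at least $2\gamma$. (Set $\Delta:=2$ if only one label occurs.) Two nearby points with opposite labels show that no classifier can be guaranteed a radius larger than $C\gamma$.

Let $\hat v$ minimize $\|v\|_{\mathcal H}$ subject to $y_iG_v(x_i)\ge1$ for all $i$. Put $F:=G_{\hat v}$ and $\gamma_1:=1/\|\hat v\|_{\mathcal H}\ge\gamma$. The optimality conditions give $\alpha_i\ge0$ with
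$$\hat v=\sum_i\alpha_iy_i\phi_{x_i},\qquad F(x_i)=y_i\ \text{ if }\alpha_i>0,\qquad\sum_i\alpha_i=\gamma_1^{-2}\le\gamma^{-2}.\tag{2}$$
The inputs with $\alpha_i>0$ are the *support vectors*.

Since $\|\phi_x-\phi_{x'}\|_{\mathcal H}^2\le C\|x-x'\|$, the classifier $F$ is robust at radius $c\gamma^2$ around each training input, with or without biases. With biases, much more is true.

**Theorem 2.2.** There is an absolute constant $c_0>0$ with the following property. Under Assumption 2.1, let
$$\rho_\gamma:=\frac{c_0\,\gamma}{\ln^{7/4}(1/\gamma)}.$$
If $x,x'\in\mathbb S$ and $y\in\{\pm1\}$ satisfy $yF(x)\ge1/2$ and $\|x-x'\|\le\rho_\gamma$, then $yF(x')\ge1/4$.

The theorem covers every training input, and also the test inputs needed in Section 4. We outline the proof below and give the details in Appendix A.

### 2.1 Weighted positivity

First we isolate the singular part of the kernel. Recall that $\sqrt{2-2\langle x,x'\rangle}=\|x-x'\|$.

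**Lemma 2.3.** With $A:=1/(\pi\sqrt8)$, for $|t|\le1$,
$$\kappa(t)=\sum_{k\ge0}\kappa_kt^k=-A\sqrt{2-2t}+\sum_{k\ge0}\nu_kt^k,$$
where $c\le(k+1)^{3/2}\kappa_k\le C$ and $|\nu_k|\le C(k+1)^{-5/2}$.

Fix a center $o\in\mathbb S$. For $x\ne o$ write $s:=\|x-o\|$ and $u:=(x-o)/s$, and similarly $s',u'$ for $x'$. Define the kernels
$$B:=s+s'-\|x-x'\|,\qquad E:=\frac12\Big(\frac1s+\frac1{s'}\Big)B,$$
$$U:=\langle u,u'\rangle,\qquad R:=\frac B{s+s'},\qquad S:=\frac{4ss'}{(s+s')^2}.$$
The kernel $B$ is twice the covariance of Lévy's Brownian motion pinned at $o$. The weight $1/s+1/s'$ is not PSD, but its product with $B$ is.

**Lemma 2.4.** These five kernels are PSD, and
$$E=\frac{1+U}2+\frac{B^2}{4ss'}.\tag{3}$$
Moreover, each of $1,\ U,\ UB,\ R,\ SE,\ SU,\ S$ is $\preceq16E$.

### 2.2 Local analysis of the classifier

Let $r_i:=\alpha_iy_i$ and $I:=\{i:\alpha_i>0,\ x_i\ne o\}$. For a kernel $M$, write $M[r]:=\sum_{i,j\in I}r_ir_jM(x_i,x_j)$. We consider the weighted energy of $F$ at $o$ and a weighted sum of its increments:
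$$\mathcal E:=E[r],\qquad\mathcal T:=\sum_{i\in I}\frac{r_i}{s_i}\big(F(x_i)-F(o)\big).$$
The next lemma shows that $\mathcal T$ controls $\mathcal E$, and that $\mathcal E$ controls $F$ near $o$.

**Lemma 2.5.** For every $o\in\mathbb S$:

(a) $A\mathcal E\le\mathcal T+C\sqrt{\mathcal E}/\gamma$.

(b) $|F(x)-F(o)|\le Cs\big(\sqrt{\mathcal E\ln(2/(\gamma s))}+1/\gamma\big)$ for all $x\ne o$.

(c) $\limsup_{x\to o}|F(x)-F(o)|/s\le C(\sqrt{\mathcal E}+1/\gamma)$.

The pointwise bound on $\bar v$ enters through the following lemma. Only a fraction of about $s$ of the hidden units change activation between $o$ and a point at distance $s$, and a bounded $\bar v$ cannot concentrate its norm on them. Put
$$L:=3\ln(1/\gamma),\qquad\Lambda:=L^{5/4}/\gamma.$$

**Lemma 2.6.** Let $y_o$ be the label of a training input closest to $o$. Then
$$P:=\sum_{i\in I:\ y_i\ne y_o}\frac{\alpha_i}{s_i}\le C\Lambda\big(\sqrt{\mathcal E}+1\big).$$

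Theorem 2.2 follows in three steps.

1. If $o$ is a support vector, then support vectors with the same label contribute nothing to $\mathcal T$, however close they are. Thus $\mathcal T=2P$ and $\sqrt{\mathcal E}\le C\Lambda$. It follows that $|F|>1/2$ within distance $\widetilde\Omega(\gamma)$ of every support vector.
2. If $|F(o)|\le1/2$, the first step bounds every $s_i$ from below. The same lemmas then show that $F$ has slope $\widetilde O(1/\gamma)$ at $o$.
3. A path along which $yF$ falls from $1/2$ to $1/4$ therefore has length $\widetilde\Omega(\gamma)$.

## 3 Gradient descent

Let $\ell(z):=\ln(1+e^{-z})$, and define
$$\widehat{\mathcal R}(W):=\frac1n\sum_i\ell(y_if(x_i;W)),\qquad\widehat{\mathcal Q}(W):=\frac1n\sum_i-\ell'(y_if(x_i;W)).$$
We run $W_{t+1}:=W_t-\eta_t\nabla\widehat{\mathcal R}(W_t)$ with $0<\eta_t\le1/\widehat{\mathcal Q}(W_t)$, and measure time by
$$\tau_t:=\sum_{j<t}\eta_j\widehat{\mathcal Q}(W_j).$$

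**Theorem 3.1.** Under Assumption 2.1, given $\delta\in(0,1)$, let
$$\tau_*:=\frac{C_0\big(\sqrt{d+\ln(1/\delta)}+\ln(2n)\big)}{\gamma^4},\qquad m\ge(\tau_*+1)^4,$$
where $C_0$ is an absolute constant. With probability at least $1-\delta$ over the initialization, every $t$ with $\tau_*\le\tau_t\le m^{1/4}$ satisfies
$$\sup_{x\in\mathbb S}\Big|\frac{f(x;W_t)}{\gamma_1^2\tau_t}-F(x)\Big|\le\frac18.\tag{4}$$
This holds with or without biases. With biases, it follows that $y_if(x';W_t)>0$ whenever $\|x'-x_i\|\le\rho_\gamma$.

For the normalized steps $\eta_t=1/\widehat{\mathcal Q}(W_t)$ we have $\tau_t=t$, so $\lceil\tau_*\rceil$ steps suffice. A constant step size $\eta\le1$ also reaches the stated window, although we claim no polynomial bound on the number of steps. Indeed, $\tau_t$ has increments at most $1$. If it were bounded, the weights would be bounded and $\widehat{\mathcal Q}$ would stay bounded away from zero, a contradiction.

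That logistic gradient descent maximizes the margin of a linear model is well known (Soudry et al., 2018; Ji and Telgarsky, 2021). Appendix B gives a short proof of the uniform finite-width form (4). We have not optimized the width.

Before the margin is maximized, a weaker guarantee is available. Every iterate of gradient descent or SGD on the infinite-width model $v\mapsto G_v$, started at zero, is a nonnegative combination of the $y_i\phi_{x_i}$.

**Proposition 3.2.** Under Assumption 2.1, with biases, let $v$ be any nonnegative combination of the $y_i\phi_{x_i}$. Then $G_v$ has Lipschitz constant at most $C\|v\|_{\mathcal H}\ln^{1/4}(1/\gamma)/\sqrt\Delta$.

An iterate of norm $\widetilde O(1/\gamma)$ is therefore robust at radius $\widetilde\Omega(\gamma\sqrt\Delta)$ around every point where $|G_v|\ge1/2$. This radius is always $\widetilde\Omega(\gamma^{3/2})$.

## 4 Generalization

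Theorem 2.2 turns a confident prediction into a robust one at any point of the sphere. An ordinary margin bound therefore controls the robust test error.

**Theorem 4.1.** Suppose that $\|\bar v(z)\|\le1$ for all $z$, and $yG_{\bar v}(x)\ge\gamma$ almost surely under a distribution $\mathcal D$. Train the network with biases on $n\ge2$ independent samples, as in Theorem 3.1. With probability at least $1-2\delta$, every $t$ with $\tau_*\le\tau_t\le m^{1/4}$ satisfies
$$\Pr_{(x,y)\sim\mathcal D}\Big(\exists x'\in\mathbb S:\ \|x'-x\|\le\rho_\gamma,\ yf(x';W_t)\le0\Big)\le\frac Cn\Big(\frac{\ln^3n}{\gamma^2}+\ln\frac1\delta\Big).$$

Up to logarithms, this is the rate known for the standard test error. The proof is in Appendix C.

## 5 On tightness

Two examples show the limits of Theorem 2.2. Their proofs are in Appendix D. By (4), both also apply to the trained networks of Theorem 3.1.

### 5.1 A logarithmic loss

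Data at $J$ different distances from a point can each give $F$ a slope of order $1/\gamma$ there, in $J$ orthogonal directions. Different distances use different hidden units, so one bounded separator handles all of them. Taking $J$ of order $\ln(1/\gamma)$ shows that $F$ can be less robust than $G_{\bar v}$.

**Proposition 5.1.** For every sufficiently small $\gamma$, there is a dataset satisfying Assumption 2.1 for the model with biases, a positive training input $x_*$, and a point $x'\in\mathbb S$, such that
$$F(x')\le-1\qquad\text{and}\qquad\|x'-x_*\|\le\frac{C\gamma}{\sqrt{\ln(1/\gamma)}}.$$

### 5.2 The bias-free case

Without biases, the kernel is the sum of a linear and an even function. A support vector then also creates a kink at its antipode, which may be very close to an input of the other class.

**Proposition 5.2.** Let $\gamma\le1/50$, $g:=2\gamma$, $b:=10g^2$ and $a:=\sqrt{1-g^2-b^2}$. The four points $(\pm a,yg,b)$ with labels $y\in\{\pm1\}$ satisfy Assumption 2.1 for the bias-free model. Each of them is at distance $80\gamma^2$ from a point $x'\in\mathbb S$ with $yF(x')\le-1/5$.

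The worst-case radius without biases is thus $\Theta(\gamma^2)$, although a linear classifier has radius $2\gamma$ on this example.

## 6 Open problems

The exponent of the logarithm in Theorem 2.2 lies between $1/2$ and $7/4$, and we do not know its value. We also do not know whether constant-step gradient descent reaches radius $\widetilde\Omega(\gamma)$ in polynomially many steps; in the worst case Proposition 3.2 gives only $\widetilde\Omega(\gamma^{3/2})$, and only at infinite width. It would also be useful to find the least width that gives robustness, and to treat deep networks.

## A Omitted proofs from Section 2

Write $1-\sqrt{1-t}=\sum_{k\ge1}p_kt^k$. Then $p_1=1/2$, $\sum_kp_k=1$ and $c\le k^{3/2}p_k\le C$.

**Proof of Lemma 2.3.** We have
$$\arccos\frac{1+t}2=2\arcsin\frac{\sqrt{1-t}}2=\sqrt{1-t}\,H(t),$$
where $H$ is analytic on $|1-t|<4$ and $H(1)=1$. Since $\psi(t)=t(\pi-\arccos t)/(2\pi)$,
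$$\kappa(t)=\frac{1+t}4-\frac{\sqrt{1-t}}{2\pi}+(1-t)^{3/2}H_1(t),$$
with $H_1$ analytic on $|t|<3$. The Taylor coefficients of $(1-t)^{3/2}$ are $O(k^{-5/2})$ and those of $H_1$ are $O(2^{-k})$. Their convolution is $O(k^{-5/2})$, which bounds $\nu_k$.

It follows that $\kappa_k=p_k/(2\pi)+O(k^{-5/2})$. Every $\kappa_k$ is also positive, because the Taylor coefficients of $\psi$ are nonnegative and infinitely many are positive. These two facts give the bounds on $\kappa_k$. ∎

**Proof of Lemma 2.4.** Let $B_k(x,x'):=\langle x^{\otimes k}-o^{\otimes k},x'^{\otimes k}-o^{\otimes k}\rangle$. Expanding the inner products and summing gives
$$B=\sqrt2\sum_{k\ge1}p_kB_k\succeq\frac{B_1}{\sqrt2}=\frac{ss'U}{\sqrt2}\succeq0.\tag{5}$$
Since $1/(s+s')=\int_0^\infty e^{-\lambda s}e^{-\lambda s'}d\lambda$ is PSD, so are $R$ and $S$. By the law of cosines,
$$B\,\big(2(s+s')-B\big)=(s+s')^2-\|x-x'\|^2=2ss'(1+U).$$
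Dividing by $4ss'$ gives (3). Hence $1\preceq2E$, $U\preceq2E$ and $B^2/(ss')\preceq4E$. The other claims follow from
$$UB\preceq\frac{\sqrt2B^2}{ss'},\qquad R\preceq2RE=\frac{B^2}{ss'},\qquad SE=2R,\qquad S,\,SU\preceq2SE.\qquad∎$$

As a kernel on $(0,\infty)$, $S$ has the unit-norm feature map $\Psi(b):=(\lambda\mapsto2b\sqrt\lambda\,e^{-\lambda b})\in L^2(0,\infty)$. By Cauchy–Schwarz, for every $b>0$,
$$\Big|\sum_{i\in I}r_iS(b,s_i)\Big|\le\sqrt{S[r]}\le4\sqrt{\mathcal E}.\tag{6}$$

**Proof of Lemma 2.5.** Let $M_k:=\sum_{i=1}^nr_ix_i^{\otimes k}$, so that
$$\sum_k\kappa_k\|M_k\|^2=\|\hat v\|_{\mathcal H}^2\le\gamma^{-2}.\tag{7}$$
In particular $|M_0|\le C/\gamma$. Let $F_2(x):=\sum_k\nu_k\langle M_k,x^{\otimes k}\rangle$. By Lemma 2.3,
$$F(x)-F(o)=A\sum_{j\in I}r_jB(x,x_j)-AM_0s+F_2(x)-F_2(o).\tag{8}$$
We will also use the telescoping identity
$$\frac{x^{\otimes k}-o^{\otimes k}}s=\sum_{j=0}^{k-1}x^{\otimes j}\otimes u\otimes o^{\otimes(k-1-j)}.\tag{9}$$

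(a) Evaluate (8) at $x_i$, multiply by $r_i/s_i$ and sum over $I$. The left side becomes $\mathcal T$. The first term on the right becomes $A\mathcal E$, by the symmetry of $B$. The second has absolute value at most $C\sqrt{\mathcal E}/\gamma$, because $1\preceq2E$.

For the part coming from $F_2$, put $V_j:=\|\sum_{i\in I}r_i\,x_i^{\otimes j}\otimes u_i\|$. By (9), (7) and two applications of Cauchy–Schwarz, its absolute value is at most
$$\sum_{k\ge1}|\nu_k|\,\|M_k\|\sum_{j<k}V_j\le\frac C\gamma\Big(\sum_{k\ge1}k^{-7/2}\cdot k\sum_{j<k}V_j^2\Big)^{1/2}\le\frac C\gamma\Big(\sum_{j\ge0}\frac{V_j^2}{(j+1)^{3/2}}\Big)^{1/2}.$$
Now $V_0^2=U[r]$, and $V_j^2\le2U[r]+2(UB_j)[r]$ for $j\ge1$. By (5) and Lemma 2.4, the last sum is at most $C(U[r]+(UB)[r])\le C\mathcal E$. This proves (a).

For (b) and (c), note that (9) and (7) give
$$|F_2(x)-F_2(o)|\le s\sum_kk|\nu_k|\,\|M_k\|\le\frac{Cs}\gamma\Big(\sum_{k\ge1}k^{-3/2}\Big)^{1/2}\le\frac{Cs}\gamma.$$
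By (8), it remains to bound $Y:=\sum_{j\in I}r_jB(x,x_j)/s$.

(b) We have
$$\frac{B(x,x_j)}s=\frac{2s_j}{s+s_j}E(x,x_j),\qquad\frac{s_j}{s+s_j}=\frac14\int_s^{2/\gamma}S(b,s_j)\frac{db}b+\frac{s_j}{2/\gamma+s_j}.$$
The kernel $E$ is PSD with diagonal $2$, so $|E|\le2$. The last fraction is at most $\gamma$, so by (2) it contributes at most $4/\gamma$ to $|Y|$.

Let $\Phi$ be a feature map of $E$, and let $g:=\int_s^{2/\gamma}\Psi(b)\,db/b$. Since $\int_0^\infty S(b,b')\,db'/b'=4$, we have $\|g\|^2\le4\ln(2/(\gamma s))$. The integral contributes
$$\frac12\Big|\Big\langle g\otimes\Phi(x),\ \sum_{j\in I}r_j\Psi(s_j)\otimes\Phi(x_j)\Big\rangle\Big|\le C\|g\|\sqrt{(SE)[r]}\le C\sqrt{\mathcal E\ln(2/(\gamma s))}.$$

(c) As $x\to o$, we have $B(x,x_j)/s=1+\langle u,u_j\rangle+O(s)$ for each $j\in I$. Thus
$$\limsup|Y|\le\Big|\sum_{j\in I}r_j\Big|+\Big\|\sum_{j\in I}r_ju_j\Big\|\le C\sqrt{\mathcal E}.\qquad∎$$

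**Proof of Lemma 2.6.** If only one label occurs then $P=0$. Otherwise, let $h$ be the distance from $o$ to the nearest input with label $-y_o$, and write $G:=G_{\bar v}$. Both labels occur within distance $h$ of $o$, so (1) gives $h\ge\gamma$ and $|G(o)|\le h$. Consider the weight
$$w(s):=\frac s{(s+h)^2}=\frac{S(h,s)}{4h}=\int_0^\infty(1-\lambda h)e^{-\lambda h}e^{-\lambda s}\,d\lambda.$$
We have $w(s)\ge1/(4s)$ for $s\ge h$, and $r_iG(x_i)\ge\gamma\alpha_i$ for all $i$. Using (6) and $|1-\lambda h|e^{-\lambda h}\le e^{-\lambda\gamma/2}$, we get
$$\frac{\gamma P}4\le\sum_{i\in I}r_iw(s_i)G(x_i)\le\sqrt{\mathcal E}+\int_0^\infty e^{-\lambda\gamma/2}|Z(\lambda)|\,d\lambda,\tag{10}$$
where $r_i^\lambda:=r_ie^{-\lambda s_i}$ and $Z(\lambda):=\sum_{i\in I}r_i^\lambda(G(x_i)-G(o))$.

Define $b(\lambda):=\sqrt{B[r^\lambda]}$ and $\xi(\lambda):=\|\sum_{i\in I}r_i^\lambda(x_i-o)\|$. By (5), $\xi^2\le\sqrt2\,b^2$. Lemma 2.4 therefore gives
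$$\int_0^\infty b^2\,d\lambda=R[r]\le C\mathcal E,\qquad\int_0^\infty(1+\lambda)\xi^2\,d\lambda\le\sqrt2R[r]+\tfrac14(SU)[r]\le C\mathcal E.\tag{11}$$

Fix $\lambda$ and let $\beta:=L^{3/2}/\lambda$. Split $\bar v=v_1+v_2$ with $v_1(z):=\bar v(z)\mathbf 1[|\langle z,\tilde o\rangle|\le\beta]$. The pointwise bound gives $\|v_1\|_{\mathcal H}^2\le\min\{1,\beta\}$. By Lemma 2.3 and (5),
$$\Big\|\sum_{i\in I}r_i^\lambda(\phi_{x_i}-\phi_o)\Big\|_{\mathcal H}^2=\sum_{k\ge1}\kappa_kB_k[r^\lambda]\le Cb(\lambda)^2.$$
So $v_1$ contributes at most $C\min\{1,\beta\}^{1/2}\,b(\lambda)$ to $|Z(\lambda)|$.

For $v_2$, let $V:=\mathbb E\big[v_2(z)\mathbf 1[\langle z,\tilde o\rangle>0]\big]$, so that $\|V\|\le1$. Where $v_2(z)\ne0$, the activations at $x$ and $o$ can differ only if $|\langle z,\tilde x-\tilde o\rangle|\ge\beta$. This Gaussian variable has variance $s^2/2$, and hence
$$\big|G_{v_2}(x)-G_{v_2}(o)-\langle V,\tilde x-\tilde o\rangle\big|\le2e^{-\beta^2/s^2}.$$
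Considering $s\ge L/\lambda$ and $s<L/\lambda$ separately shows that $\lambda s+\beta^2/s^2\ge L$. By (2), $v_2$ contributes at most $\xi(\lambda)+2e^{-L}\gamma^{-2}=\xi(\lambda)+2\gamma$. Altogether,
$$|Z(\lambda)|\le\frac{CL^{3/4}\,b(\lambda)}{\sqrt{1+\lambda}}+\xi(\lambda)+2\gamma.$$
Finally, $\int_0^\infty e^{-\lambda\gamma}(1+\lambda)^{-1}d\lambda\le CL$. By Cauchy–Schwarz and (11), the integral in (10) is at most $CL^{5/4}\sqrt{\mathcal E}+4$. ∎

**Proof of Theorem 2.2.** First let $o$ be a support vector. By (2), $F(o)=y_o$ and
$$\mathcal T=\sum_{i\in I}\frac{\alpha_i}{s_i}(1-y_iy_o)=2P.$$
Lemmas 2.5(a) and 2.6 give $\mathcal E\le C\Lambda(\sqrt{\mathcal E}+1)$. Since $\Lambda\ge1$, we get $\sqrt{\mathcal E}\le C\Lambda$. By Lemma 2.5(b),
$$|F(x)-y_o|\le C\Lambda s\sqrt{\ln(2/(\gamma s))}.$$
The right side increases on $(0,2]$. At $s=\rho:=c_1\gamma L^{-7/4}$, with $c_1\le1$, it is at most $Cc_1\sqrt{1+\ln(1/c_1)}$. Fix an absolute constant $c_1$ that makes this smaller than $1/2$. Then $|F|>1/2$ within distance $\rho$ of every support vector.

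Next let $o$ be any point with $|F(o)|\le1/2$. Then $s_i>\rho$ for all $i\in I$, and so $1/s_i\le S(\rho,s_i)/\rho\le4/s_i$. Writing $\alpha_i=y_or_i+2\alpha_i\mathbf 1[y_i\ne y_o]$ and using (6),
$$\tfrac23\mathcal T\le\sum_{i\in I}\frac{\alpha_i}{s_i}\le\frac1\rho\sum_{i\in I}\alpha_iS(\rho,s_i)\le\frac{4\sqrt{\mathcal E}}\rho+8P.$$
Since $1/\gamma\le\Lambda\le1/\rho$, Lemmas 2.5(a) and 2.6 give $\sqrt{\mathcal E}\le C/\rho$. By Lemma 2.5(c), the slope of $F$ at $o$ is at most $C/\rho$.

Finally, suppose that $yF(x)\ge1/2$ and $yF(x')<1/4$. A shortest arc from $x$ to $x'$ contains a subarc on which $yF$ goes from $1/2$ to $1/4$ and stays between these values. The slope is at most $C/\rho$ at every point of this subarc, so its length is at least $c\rho$. The whole arc has length at most $\frac\pi2\|x-x'\|$. Hence $\|x-x'\|>\rho_\gamma$ if $c_0$ is small enough. ∎

## B Omitted proofs from Section 3

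**Proof of Theorem 3.1.** Let $D:=d+\ln(1/\delta)$ and $H:=\sqrt D+\ln(2n)$. With probability at least $1-\delta$, the following two events hold. Neither involves the data.

- For every intersection of two halfspaces, the fraction of the $w_{l,0}$ lying in it is within $C\sqrt{D/m}$ of its Gaussian measure. This class has VC dimension $O(d)$, so this is the uniform law of large numbers (Vershynin, 2018, Theorem 8.3.23) together with McDiarmid's inequality.
- $\sup_x|f(x;W_0)|\le C\sqrt D$. Indeed, $\sqrt m\,(f(x;W_0)-f(x';W_0))$ is a sum of independent symmetric terms bounded by $|\langle w_{l,0},\tilde x-\tilde x'\rangle|$. The increments thus have sub-Gaussian norm at most $C\|x-x'\|$, and likewise each value has norm at most $C$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives the claim.

Let $h_t:=\tau_{t+1}-\tau_t\le1$, and let $q_t$ be the probability vector with $q_{t,i}\propto-\ell'(y_if(x_i;W_t))$. Then
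$$W_{t+1}=W_t+h_t\sum_iq_{t,i}y_i\nabla f(x_i;W_t).$$
Using the same coefficients, define $g_t:=\sum_iq_{t,i}y_i\phi_{x_i}$ and $v_t:=\sum_{j<t}h_jg_j$. We consider only $t$ with $\tau_t\le m^{1/4}$.

*The network follows $v_t$.* Up to step $t$, every row of the weight matrix moves by at most $\beta:=\tau_t/\sqrt m$. Such a move changes the activation of unit $l$ on $x$ only if $|\langle w_{l,0},\tilde x\rangle|\le\beta$. By the first event, any $W,W'$ whose rows are within $\beta$ of those of $W_0$ satisfy
$$|\langle\nabla f(x;W),\nabla f(x';W')\rangle-K(x,x')|\le2\beta+C\sqrt{D/m}$$
for all $x,x'$. Integrating $\nabla f(x;\cdot)$ along the segments from $W_j$ to $W_{j+1}$ gives
$$|f(x;W_t)-G_{v_t}(x)|\le C\sqrt D+\tau_t\big(2\beta+C\sqrt{D/m}\big)\le C\sqrt D.\tag{12}$$

*The direction of $v_t$ converges.* Let $v^*:=\gamma_1^2\hat v$. By (2), it is a convex combination of the $y_i\phi_{x_i}$, and $\langle v^*,y_i\phi_{x_i}\rangle\ge\|v^*\|^2$ for all $i$. Hence
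$$\langle v^*,g_t-v^*\rangle\ge0,\qquad\langle v_t,v^*\rangle\ge\max\{0,\min_iy_iG_{v_t}(x_i)\}.$$
Put $z_i:=y_if(x_i;W_t)$ and $z_*:=\max\{0,\min_iz_i\}$. Since $\sum_i(1+e^{z_i})^{-1}\ge e^{-z_*}/2$, we have $q_{t,i}\le2e^{z_*-z_i}$. Taking logarithms and averaging with weights $q_t$ gives $\sum_iq_{t,i}z_i\le z_*+\ln(2n)$. Together with (12), this shows $\langle v_t,g_t-v^*\rangle\le CH$. Therefore
$$\begin{aligned}\|v_{t+1}-\tau_{t+1}v^*\|^2&=\|v_t-\tau_tv^*\|^2+2h_t\langle v_t-\tau_tv^*,g_t-v^*\rangle+h_t^2\|g_t-v^*\|^2\\&\le\|v_t-\tau_tv^*\|^2+CHh_t.\end{aligned}$$
Summing, and using (12) again,
$$|f(x;W_t)-\gamma_1^2\tau_tF(x)|\le C\sqrt D+C\sqrt{H\tau_t}.$$
For $\tau_t\ge C_0H/\gamma^4$ with $C_0$ large, the right side is at most $\gamma_1^2\tau_t/8$. This proves (4), and the argument did not use biases. The last claim follows from Theorem 2.2. ∎

**Proof of Proposition 3.2.** In this proof, write $v=\sum_i\alpha_iy_i\phi_{x_i}$ with arbitrary $\alpha_i\ge0$, and $M_k:=\sum_i\alpha_iy_ix_i^{\otimes k}$. Then $\sum_k\kappa_k\|M_k\|^2=\|v\|^2$ and $\gamma\sum_i\alpha_i\le\langle v,\bar v\rangle\le\|v\|$.

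Let $N:=\lceil8\ln(1/\gamma)/\Delta^2\rceil\ge2$, and split $G_v(x)=\sum_k\kappa_k\langle M_k,x^{\otimes k}\rangle$ at degree $2N$. We show that both parts are $CN^{1/4}\|v\|$-Lipschitz.

Since $\|x^{\otimes k}-x'^{\otimes k}\|\le\sqrt k\,\|x-x'\|$, the low-degree part has Lipschitz constant at most
$$\sum_{k\le2N}\kappa_k\sqrt k\,\|M_k\|\le\|v\|\Big(\sum_{k\le2N}k\kappa_k\Big)^{1/2}\le CN^{1/4}\|v\|.$$
The high-degree part is continuous, and is differentiable away from the points $\pm x_i$. With $t_i:=\langle x,x_i\rangle$, its spherical gradient at such an $x$ has norm at most
$$\sum_i\alpha_i\sqrt{1-t_i^2}\sum_{k>2N}k\kappa_k|t_i|^{k-1}\le C\sum_i\alpha_it_i^{2N},$$
where we used $\sum_{j\ge0}(j+1)^{-1/2}|t|^j\le C(1-|t|)^{-1/2}$.

By averaging, some even $k\in[N,2N]$ satisfies $\|M_k\|+\|M_{k+1}\|\le CN^{1/4}\|v\|$. It suffices to bound $\sum_i\alpha_it_i^k$. Let $\Sigma_\pm$ be the part of this sum over inputs at distance less than $\Delta/2$ from $\pm x$. All other inputs have $t_i^k\le(1-\Delta^2/8)^N\le\gamma$, and together contribute at most $\|v\|$.

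Replacing $x$ by $-x$ if necessary, assume $\Sigma_+\ge\Sigma_-$. The inputs in $\Sigma_+$ share one label and have $t_i\ge1/2$, while those in $\Sigma_-$ have $t_i\le-1/2$. Therefore
$$\|M_k\|+\|M_{k+1}\|\ge\Big|\sum_i\alpha_iy_it_i^k(1+t_i)\Big|\ge\tfrac32\Sigma_+-\tfrac12\Sigma_--2\|v\|\ge\Sigma_+-2\|v\|.$$
Thus $\sum_i\alpha_it_i^k\le2\Sigma_++\|v\|\le CN^{1/4}\|v\|$. ∎

## C Omitted proofs from Section 4

We use the following case of Srebro et al. (2010, Theorem 1). Let a loss take values in $[0,1]$ and have a $\beta$-Lipschitz derivative, and let a class of predictors have worst-case Rademacher complexity $\mathfrak R_n$. Then with probability at least $1-\delta$, every predictor in the class with zero empirical loss has expected loss at most $C(\beta\,\mathfrak R_n^2\ln^3n+\ln(1/\delta)/n)$.

**Proof of Theorem 4.1.** Take the class $\{G_v:\|v\|_{\mathcal H}\le1/\gamma\}$, for which $\mathfrak R_n\le1/(\gamma\sqrt n)$. Take the loss of the margin $z$ that equals $1$ for $z\le1/2$, equals $\cos^2(\pi(z-\frac12))$ on $[1/2,1]$, and vanishes for $z\ge1$. The predictor $F$ belongs to the class and has zero empirical loss. So with probability at least $1-\delta$, the probability that $yF(x)<1/2$ obeys the claimed bound.

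If $yF(x)\ge1/2$ and $\|x'-x\|\le\rho_\gamma$, then Theorem 2.2 and (4) give $yf(x';W_t)\ge\gamma_1^2\tau_t/8>0$. ∎

## D Omitted proofs from Section 5

**Proof of Proposition 5.1.** For $0<\epsilon\le1/20$, let $J:=\lfloor\log_2(1/(10\epsilon))\rfloor$, $\rho_j:=2^{-j}$ and $N:=\lceil2/\epsilon^2\rceil$. Note that $\epsilon\le\rho_j/10$ for $j\le J$. Take orthonormal vectors $e_0$, $u_j$ and $e_{j,k,y}$, where $1\le j\le J$, $1\le k\le N$ and $y\in\{\pm1\}$. The dataset consists of the points
$$x_{j,k,y}:=b_je_0+\rho_je_{j,k,y}+y\epsilon u_j\quad\text{with label }y,$$
and one more point
$$x_*:=b_*e_0+\frac{2\epsilon}J\sum_ju_j\quad\text{with label }+1.$$
Here $b_j,b_*>0$ are chosen to give unit vectors.

*The classifier.* Let $g_j:=\frac1N\sum_{k,y}yK(x_{j,k,y},\cdot)$. It vanishes at $x_{j',k,y}$ for $j'\ne j$, and $g_j(x_{j,k,y})=y\mu_j$, where
$$\mu_j=\frac{\kappa(1)-\kappa(1-\rho_j^2)}N+\kappa(1-\rho_j^2)-\kappa(1-\rho_j^2-2\epsilon^2).$$
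On $[0,1]$ the function $\kappa$ is convex, with $0\le\kappa\le1/2$ and $\kappa'\ge1/8$. Hence $0<\mu_j\le4\epsilon^2\kappa'(1-\rho_j^2)$. Also
$$b_jb_*-2\epsilon^2/J\ge1-0.6(\rho_j^2+\epsilon^2)-6\epsilon^2\ge1-\rho_j^2.$$
By convexity,
$$g_j(x_*)=\kappa\Big(b_jb_*+\frac{2\epsilon^2}J\Big)-\kappa\Big(b_jb_*-\frac{2\epsilon^2}J\Big)\ge\frac{4\epsilon^2}J\kappa'(1-\rho_j^2)\ge\frac{\mu_j}J.$$
So $\sum_jg_j/\mu_j$ satisfies all the constraints and the optimality conditions, with coefficient zero on $x_*$. It therefore equals $F$. The point $x':=b_*e_0-\frac{2\epsilon}J\sum_ju_j$ has
$$F(x')=-F(x_*)\le-1,\qquad\|x'-x_*\|=4\epsilon/\sqrt J.$$

*The margin.* Let $z_0:=\langle z,\tilde e_0\rangle$ and $z_j:=\langle z,(u_j,0)\rangle$, which are independent standard Gaussians. Define
$$v(z):=\tilde e_0\sum_{j=1}^J\mathbf 1[\rho_j/2<|z_0|\le\rho_j]\operatorname{sgn}(z_j).$$
The events in this sum are disjoint, so $\|v(z)\|\le1$. For $x=x_{j,k,y}$,
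$$\langle z,\tilde x\rangle=pz_0+y\epsilon z_j/\sqrt2+\zeta,$$
where $p:=(1+b_j)/2\in[1/2,1]$. The variable $\zeta$ is a centered Gaussian, independent of $z_0,\dots,z_J$, with standard deviation in $[\rho_j/2,\rho_j]$. Only the $j$th term of $v$ contributes to $G_v(x)$, and symmetrizing in $z_j$ gives
$$yG_v(x)=\frac p2\Pr\Big(\rho_j/2<|z_0|\le\rho_j,\ |pz_0+\zeta|<\epsilon|z_j|/\sqrt2\Big)\ge c_2\epsilon$$
for an absolute constant $c_2\in(0,1]$. For the inequality, restrict to $1\le|z_j|\le2$. The condition on $z_0$ has probability at least $c\rho_j$, and the density of $\zeta$ is at least $c/\rho_j$ on $[-2\rho_j,2\rho_j]$. The same symmetrization, applied to each term, gives $G_v(x_*)\ge0$.

The constant field $\tilde e_0$ has predictor $\langle\tilde e_0,\tilde x\rangle/2$, which lies in $[1/4,1/2]$ on the data. So $\bar v:=(v+c_2\epsilon\tilde e_0)/2$ satisfies Assumption 2.1 with $\gamma=c_2\epsilon/8$. Since $J\ge c\ln(1/\gamma)$, the claim follows. ∎

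**Proof of Proposition 5.2.** The constant field $\bar v\equiv(0,1,0)$ has margin $g/2=\gamma$. Changing the signs of the first two coordinates permutes the data transitively, and either preserves or reverses all labels. Thus $G:=\sum_iy_iK(x_i,\cdot)$ has the same value of $y_iG(x_i)$ at all four points. We will see that this value is positive, so $F$ is a positive multiple of $G$. By symmetry it suffices to treat $x_1:=(a,g,b)$.

Write $\psi(t)=t/4+\omega(t)/(2\pi)$ with $\omega(t):=t\arcsin t$. The linear part of $G(x)$ is $g$ times the second coordinate of $x$. The remaining part is even in $x$ and equals $y_i\beta$ at $x_i$, where
$$2\pi\beta=\big[\omega(1)-\omega(1-2b^2)\big]-\big[\omega(1-2g^2)-\omega(1-2g^2-2b^2)\big].$$
The first bracket is at least $\arccos(1-2b^2)\ge2b$. The second is at most
$$2b^2\omega'(1-2g^2)\le2b^2(\pi/2+1/g)\le b,$$
because $b=10g^2$ and $g\le1/25$. Hence $\beta\ge b/(2\pi)\ge\frac32g^2$.

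The point $x':=(a,g,-b)$ is the antipode of the negative input $(-a,-g,b)$, so the even part of $G$ equals $-\beta$ there. Therefore
$$F(x')=\frac{G(x')}{G(x_1)}=\frac{g^2-\beta}{g^2+\beta}\le-\frac15,\qquad\|x'-x_1\|=2b=80\gamma^2.\qquad∎$$
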